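# Joint Criteria and Policy Improvement in Coupled-Dynamics Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A joint Markov decision process (JMDP) gives the counterfactual returns of different actions a joint law. This law can be evaluated, but it has been open which comparisons based on it can drive policy improvement. We classify them. A criterion on pairs of returns $(X,Y)$ is *sound* if policy updates that it approves state by state always lead to a policy that it prefers to the initial one. We prove that a closed criterion is sound at all discount factors exactly when it is a system of inequalities $\mathbb E\psi(X,Y)\ge0$ that is stable under Bellman backups and in which each $-\psi$ satisfies the triangle inequality. We then determine what a sound criterion can guarantee about the gap $G=X-Y$, at any single discount factor and without any continuity assumption. Up to the equality case, the answer is one gain–loss inequality, $\mathbb EG\ge\rho\,\mathbb E|G|$. Thus the probability of superiority, gap quantiles, gap CVaR and mean–variance certificates are all unsound, while gain–loss policy iteration bounds the counterfactual harm of the entire run. Finally, we show that maximizing a genuinely joint expected utility against a baseline has no fully polynomial approximation scheme unless P = NP.

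## 1 Introduction

Policy iteration rests on one implication (Howard, 1960). If a single deviation from $\pi$ to $\pi'$ is beneficial at every state, then so is deviating forever:

$$
\mathbb E Z^\pi(s,\pi'(s))\ge \mathbb E Z^\pi(s)\ \ \text{for all }s
\quad\Longrightarrow\quad
\mathbb E Z^{\pi'}(s)\ge \mathbb E Z^\pi(s)\ \ \text{for all }s. \tag{1}
$$

Here $Z^\pi$ is the discounted return random variable (RV). In the JMDPs of Kaya et al. (2026a), these RVs are driven by shared randomness, so they can be compared scenario by scenario. Natural tests on the gap $G=Z^\pi(s,a)-Z^\pi(s)$ include:

1. whether its probability of superiority $\mathbb P(G>0)$ is large,
2. whether a lower quantile or the CVaR of $G$ is nonnegative,
3. whether $\mathbb EG$ is large compared with the standard deviation of $G$.

**The improvement problem.** Kaya et al. (2026a) evaluate joint moments for a fixed policy, and leave policy improvement under joint objectives open. The obstacle is that evaluation describes one deviation, whereas the new policy deviates many times. A joint test supports policy iteration only if it satisfies an analogue of (1).

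**Gain–loss criteria.** Write $g_+=\max(g,0)$ and $g_-=\max(-g,0)$. For $\rho\in[0,1]$, the *gain–loss criterion* $\mathcal K_\rho$ accepts a gap when

$$
\mathbb EG\ge\rho\,\mathbb E|G|,\qquad\text{equivalently}\qquad (1-\rho)\,\mathbb EG_+\ge(1+\rho)\,\mathbb EG_-. \tag{2}
$$

At $\rho=0$ this compares means, and at $\rho=1$ it demands almost sure dominance. For every $\rho>0$ it depends on the coupling.

**Contribution and scope.**

- We characterize all closed joint criteria that are sound at every discount factor (Theorem 5.2).
- We show that the gap laws accepted by any sound criterion are described by (2), up to the equality case and a vacuous alternative (Theorem 5.5). Apart from almost sure dominance, no sound criterion guarantees any fixed positive probability of doing no harm.
- We give a policy iteration scheme for $\mathcal K_\rho$ whose expected harm over whole trajectories is bounded by a multiple of its gain in value (Theorem 5.7).
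- We prove that global optimization of joint objectives is intractable (Theorem 6.1).
- **Scope.** A criterion is one fixed rule applied to the joint law of two returns. Rules that vary with time or inspect other features of the model are not classified.

## 2 Related Works

**Joint returns and control.** Kaya et al. (2026a) introduce JMDPs and the moment evaluation algorithm JIPE-2. Kaya et al. (2026b) prove convergence of joint return laws under a Bellman optimality operator. That operator selects actions by their means, so the coupling does not affect the selection. Wiltzer et al. (2024) study gap distributions under a canonical coupling.

**Objectives that admit dynamic programming.** Marthe et al. (2023) show that, in finite horizon and under regularity assumptions, dynamic programming can optimize only exponential utilities of the marginal return law, including the mean. We allow criteria that depend on the coupling and leave some pairs incomparable. Corollary 5.3 shows that such incomparability is unavoidable.

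**Gain–loss ratios and regret.** The ratio in (2) is due to Bernardo and Ledoit (2000). For $\rho<1$, (2) says that an expectile of $G$ is nonnegative. Expectiles have been characterized among coherent risk measures by elicitability and by convex level sets (Ziegel, 2016; Delbaen et al., 2016, building on Weber, 2006), and by a concordance axiom (Bellini et al., 2024). These are the closest precedents for Theorem 5.5. They start from a continuous complete ranking of single RVs, whereas we start from an arbitrary set of laws of pairs. Bikhchandani and Segal (2011) show that complete transitive regret preferences reduce to expected utility. Theorem 5.2 treats the incomplete case under dynamic consistency.

**Counterfactual harm.** Richens et al. (2022) penalize the expected shortfall against a default action in a single decision. Li et al. (2026) penalize harm step by step in reinforcement learning. Our guarantee concerns the shortfall of the whole return against the whole counterfactual trajectory.

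## 3 Preliminaries

**Definition 3.1 (JMDP; Kaya et al., 2026a).** A JMDP $(\mathcal S,\mathcal A,\gamma,\mathcal J)$ has finite state and action sets and a discount factor $\gamma\in(0,1)$. For each state $s$, $\mathcal J(\cdot\mid s)$ is the law of an *outcome table* $((R^{(a)},S'^{(a)}))_{a\in\mathcal A}$, which lists a reward and a successor for every action.

We allow any bounded real rewards. An affine map brings them into $[0,1]$ and multiplies all gaps by one positive constant.

**Assumption 3.2 (One-step coupling).** An independent table is drawn for each time and state. A trajectory that is at $s$ at time $t$ reads its outcome from the table of $(t,s)$.

Until Section 6, policies are deterministic and stationary. The RV $Z^\pi(s,a)$ is the return from playing $a$ at $s$ and then following $\pi$. We put $Z^\pi(s)=Z^\pi(s,\pi(s))$ and $V^\pi(s)=\mathbb EZ^\pi(s)$. All returns are computed from the same tables.

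## 4 Joint criteria and sound policy iteration

**Definition 4.1 (Joint criterion).** A *joint criterion* $\mathcal C$ is a set of laws of bounded pairs $(X,Y)$ that contains every law with $X\ge Y$ almost surely. When the law of $(X,Y)$ is in $\mathcal C$, we call the pair *accepted* and write $X\succeq Y$.

- $\mathcal C$ is a *gap criterion* if acceptance depends only on the law of $X-Y$.
- $\mathcal C$ is *closed* if weak limits of uniformly bounded accepted pairs are accepted.

**Definition 4.2 (Soundness).** An update $\pi\to\pi'$ is *approved* if $Z^\pi(s,\pi'(s))\succeq Z^\pi(s)$ for all $s$. The criterion is *sound at $\gamma$* if, in every JMDP with discount factor $\gamma$, every sequence of approved updates $\pi_0\to\dots\to\pi_K$ satisfies

$$
Z^{\pi_K}(s)\succeq Z^{\pi_0}(s)\quad\text{for all }s .
$$

It is *single-update sound at $\gamma$* if this holds for $K=1$.

The classical doubling scheme shows how soundness can fail.

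**Example 1.** Consider a chain $s_0,\dots,s_{n-1}$. At $s_t$, a shared coin shows tails with probability $\delta$. Both actions advance on heads and terminate on tails. Action 0 pays nothing. Action 1 pays $(2/\gamma)^t$ on heads and $-(2/\gamma)^t$ on tails.

Against the policy $\pi\equiv0$, action 1 wins with probability $1-\delta$ at every state. Yet $\pi'\equiv1$ earns exactly $-1$ whenever tails occurs. It therefore loses with probability $1-(1-\delta)^n$.

Our positive results use a pathwise form of the performance difference lemma of Kakade and Langford (2002). All proofs are in Appendix A.

**Lemma 4.3 (Pathwise performance difference).** Fix $s,\pi,\pi'$. Let $Z_t$ be the return from following $\pi'$ before time $t$ and $\pi$ from then on. Let $S_t$ be the state of $\pi'$ at time $t$, and $W_t$ its discounted reward before time $t$. Given the tables before time $t$, the pair $(Z_{t+1},Z_t)$ has the law of

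$$
(W_t+\gamma^tX,\;W_t+\gamma^tY),
$$

where $(X,Y)$ is a fresh copy of $(Z^\pi(s',\pi'(s')),Z^\pi(s'))$ at $s'=S_t$. Moreover, $Z_0=Z^\pi(s)$ and $Z_t\to Z^{\pi'}(s)$ uniformly.

In the other direction, soundness forces two closure properties.

**Lemma 4.4.** Suppose that $\mathcal C$ is sound at $\gamma$, or is a gap criterion that is single-update sound at $\gamma$.

- **(B)** If $X_i\succeq Y_i$ for $i=1,\dots,k$, and a random index $I$ and a bounded RV $W$ are jointly independent of these pairs, then $W+\gamma X_I\succeq W+\gamma Y_I$.
- **(T)** If $\xi_1\succeq \xi_0$ and $\xi_2/\gamma\succeq \xi_1/\gamma$, then $\xi_2\succeq \xi_0$, whatever the joint law of the triple.

If $\mathcal C$ is sound at $\gamma$, then $\succeq$ is also transitive.

## 5 Classification of sound criteria

### 5.1 Closed criteria

**Definition 5.1 (Triangle system).** A *triangle function* on a compact interval $I$ is a Lipschitz function $\psi:I^2\to\mathbb R$ such that

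$$
\psi(x,z)\ge\psi(x,y)+\psi(y,z)\ \ \text{for all }x,y,z,\qquad \psi(x,y)\ge0\ \ \text{for }x\ge y .
$$

A *triangle system* assigns to each $I$ a set $\Psi_I$ of triangle functions, and is stable under backups: if $\psi\in\Psi_J$, $c\in(0,1]$ and $r+cI\subseteq J$, then $(x,y)\mapsto\psi(r+cx,r+cy)$ belongs to $\Psi_I$.

**Theorem 5.2.** A joint criterion is closed and sound at every $\gamma\in(0,1)$ if and only if there is a triangle system such that, for every $I$ and every pair with values in $I$,

$$
X\succeq Y\iff \mathbb E\,\psi(X,Y)\ge0\ \ \text{for all }\psi\in\Psi_I. \tag{3}
$$

**Example 2.** Take the functions $\psi(x,y)=u(x)-u(y)-\rho\,|u(x)-u(y)|$. Increasing affine $u$ give $\mathcal K_\rho$. Increasing concave $u$ give second-order stochastic dominance when $\rho=0$, and a coupling-dependent refinement of it when $\rho>0$.

**Corollary 5.3.** Let $\mathcal C$ be closed and sound at every $\gamma$, and suppose that it rejects some pair. Then $X\succeq Y$ implies $\mathbb EX\ge\mathbb EY$. If also every pair satisfies $X\succeq Y$ or $Y\succeq X$, then $\mathcal C=\mathcal K_0$.

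For these criteria, joint information can veto an update that raises the mean, but cannot justify one that lowers it.

### 5.2 Connection to the gap RV

Let $\mathrm{Gap}(\mathcal C)$ be the set of laws of $X-Y$ over accepted pairs. Every accepted pair arises from an approved update at a single decision state. So, for a sound criterion, $\mathrm{Gap}(\mathcal C)$ is exactly the set of gap laws that policy iteration can produce.

There are many triangle systems, but essentially only a one-parameter family of sets $\mathrm{Gap}(\mathcal C)$. The reason is that one accepted gap can be reshaped into any gap with a better gain–loss ratio. Closedness is not needed, and one discount factor suffices.

**Lemma 5.4 (Reshaping).** Let $\mathcal C$ satisfy (B) and (T), let $X\succeq Y$, and put $G=X-Y$. Let $T$ be bounded with $\mathbb P(T>0)>0$. If

$$
\mathbb EG<0\qquad\text{or}\qquad \mathbb ET_+\,\mathbb EG_->\mathbb ET_-\,\mathbb EG_+,
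$$

then the law of $T$ belongs to $\mathrm{Gap}(\mathcal C)$.

**Theorem 5.5.** Fix $\gamma\in(0,1)$. Suppose that $\mathcal C$ is sound at $\gamma$, or is a gap criterion that is single-update sound at $\gamma$. Then there is $\rho\in\{-1\}\cup[0,1]$ such that, among bounded laws,

$$
\{G:\ \mathbb EG>\rho\,\mathbb E|G|\}\ \subseteq\ \mathrm{Gap}(\mathcal C)\ \subseteq\ \{G:\ \mathbb EG\ge\rho\,\mathbb E|G|\}. \tag{4}
$$

A gap criterion with $\rho=-1$ accepts everything. Conversely, $\mathcal K_\rho$ is sound for all $\rho\in[0,1]$ and all $\gamma$.

Up to the equality case in (4), the gain–loss criteria are therefore the only nontrivial gap criteria with a policy improvement theorem.

**Corollary 5.6.** Fix $\gamma\in(0,1)$.

(a) Suppose a sound criterion accepts some pair with $\mathbb P(X<Y)>0$. Then it accepts pairs with $\mathbb P(X<Y)$ arbitrarily close to 1.

(b) For $\alpha\in(0,1)$ and $c>0$, none of the following is single-update sound:

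$$
\mathbb P(G>0)\ge\mathbb P(G<0),\qquad \mathbb P(G<0)\le\alpha,\qquad \mathrm{CVaR}_\alpha(G)\ge0,
$$
$$
\mathbb EG\ge c\sqrt{\mathrm{var}(G)},\qquad \mathbb EG\ge c\,\mathrm{var}(G).
$$

Here CVaR is the mean of the lowest $\alpha$-fraction, and each test is understood to accept all nonnegative gaps as well.

### 5.3 Gain–loss policy iteration

For $G^\pi(s,a):=Z^\pi(s,a)-Z^\pi(s)$, define

$$
A^\pi_\rho(s,a):=\mathbb EG^\pi(s,a)-\rho\,\mathbb E|G^\pi(s,a)| .
$$

Given $\epsilon>0$, *gain–loss policy iteration* switches to a maximizer of $A_\rho^\pi(s,\cdot)$ at each state where the maximum exceeds $\epsilon$. It stops when there is no such state.

**Theorem 5.7.** Let the rewards lie in $[0,1]$ and let $\rho\in(0,1]$. The iteration stops after at most $|\mathcal S|/(\epsilon(1-\gamma))$ updates. For all iterates $\pi_j,\pi_k$ with $j<k$, and all $s$,

$$
\mathbb E\big(Z^{\pi_j}(s)-Z^{\pi_k}(s)\big)_+\le\frac{1-\rho}{2\rho}\,\big(V^{\pi_k}(s)-V^{\pi_j}(s)\big). \tag{5}
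$$

The final policy $\pi$ satisfies $\max_{\pi'}V^{\pi'}(s)-V^\pi(s)\le\big(\epsilon+\rho\max_{s',a}\mathbb E|G^\pi(s',a)|\big)/(1-\gamma)$.

The constant in (5) depends on neither the horizon nor the number of updates. Also, $\mathbb EG\ge\rho\sqrt{\mathbb EG^2}$ implies (2), so the moments computed by JIPE-2 can certify an update. This moment inequality need not survive the update, but its consequence (2) does.

## 6 Global optimization of joint objectives

One might try to avoid local improvement by optimizing a joint objective directly. Given a JMDP, a state $s$, first actions $a,\tilde a$ and a baseline policy $\beta$, let

$$
\mathrm{OPT}_\psi:=\sup_\pi\ \mathbb E\,\psi\big(Z^\pi(s,a),Z^\beta(s,\tilde a)\big).
$$

Here $\pi$ may be randomized and history-dependent. After acting, it sees the whole table at its own state. It sees no other tables.

Call $\psi$ *genuinely joint* if there are rationals $x,y,h$ with

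$$
\chi:=\psi(x+h,y+h)+\psi(x,y)-\psi(x+h,y)-\psi(x,y+h)\ne0. \tag{6}
$$

Examples are $\mathbf 1\{x>y\}$, $-(x-y)^2$, and $x-y-\rho|x-y|$ for $\rho>0$. A continuous $\psi$ that is not genuinely joint has the form $u(x)+v(y)$, as one sees by tiling rational rectangles with squares. Such an objective ignores the coupling.

**Theorem 6.1.** Fix a rational $\gamma\in(0,1)$ and a locally bounded Borel function $\psi$ that is genuinely joint and rational at rational points. Unless P = NP, no algorithm computes $\mathrm{OPT}_\psi$ to additive error $\epsilon$ in time polynomial in $1/\epsilon$ and the size of an explicitly given rational JMDP. The same holds if $\pi$ sees only the outcome of its own action.

The hardness comes from choosing where to go in order to learn about a counterfactual trajectory that cannot be watched directly.

## 7 Conclusion

We classified the joint comparisons that support policy iteration in JMDPs. Closed criteria that are sound at all discount factors are exactly the triangle systems. What any sound criterion guarantees about the gap is a gain–loss ratio, and this ratio yields an algorithm with a bound on counterfactual harm over whole trajectories. We leave open whether the global problem of Section 6 can be solved in polynomial time for each fixed accuracy.

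## Appendix A Proofs

A *tie* is a pair with $X=Y$ almost surely. Ties are always accepted. To *terminate* is to move to an absorbing state with zero rewards.

### A.1 Lemmas 4.3 and 4.4

*Proof of Lemma 4.3.* The trajectories defining $Z_t$ and $Z_{t+1}$ agree before time $t$, and both reach $S_t$. There the first plays $\pi(S_t)$ and the second plays $\pi'(S_t)$. Both then follow $\pi$. The tables from time $t$ on are independent of the earlier ones and have the same law as the original array. Uniform convergence follows from bounded rewards and $\gamma<1$. ∎

*Proof of Lemma 4.4.* For (B), let both actions at $s_0$ pay $W$ and lead to $s_I$. At $s_i$, let actions 0 and 1 pay $Y_i$ and $X_i$ and terminate. The update from $\pi\equiv0$ to $\pi'\equiv1$ is approved, since its pair at $s_0$ is a tie. The returns of $\pi'$ and $\pi$ from $s_0$ are $W+\gamma X_I$ and $W+\gamma Y_I$.

Suppose $\mathcal C$ is sound. Take one state with three terminating actions that pay $\xi_0,\xi_1,\xi_2$. Two successive updates show that $\xi_1\succeq\xi_0$ and $\xi_2\succeq\xi_1$ imply $\xi_2\succeq\xi_0$. Together with (B), this gives (T).

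Suppose instead that $\mathcal C$ is a single-update sound gap criterion. At $s_0$ both actions pay zero. Action 0 terminates and action 1 leads to $s_1$. At $s_1$, actions 0 and 1 pay $(\xi_1-\xi_0)/\gamma$ and $(\xi_2-\xi_0)/\gamma$ and terminate. The update from $\pi\equiv0$ to $\pi'\equiv1$ has gap $\xi_1-\xi_0$ at $s_0$ and gap $(\xi_2-\xi_1)/\gamma$ at $s_1$, so it is approved. Since $Z^{\pi'}(s_0)-Z^\pi(s_0)=\xi_2-\xi_0$, (T) follows. ∎

### A.2 Theorem 5.2 and Corollary 5.3

*Proof of sufficiency.* A criterion satisfying (3) is closed, because each $\psi$ is continuous. Let $R$ bound the absolute rewards, put $I=[-R/(1-\gamma),R/(1-\gamma)]$, and take $\psi\in\Psi_I$.

For an approved update, apply Lemma 4.3. Since $W_t+\gamma^tI\subseteq I$, stability under backups gives $\mathbb E\psi(Z_{t+1},Z_t)\ge0$. The triangle inequality gives $\mathbb E\psi(Z_t,Z_0)\ge0$, and letting $t\to\infty$ gives $\mathbb E\psi(Z^{\pi'}(s),Z^\pi(s))\ge0$. The triangle inequality extends this to any sequence of approved updates. ∎

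*Proof of necessity.* By Lemma 4.4, $\succeq$ is transitive. By closedness, (B) holds with $\gamma$ replaced by any $c\in(0,1]$. So acceptance is preserved by finite mixtures, by shrinking and by independent shifts. It is also preserved by rounding $X$ up and $Y$ down.

Let $\Psi_I$ consist of all triangle functions on $I$ with nonnegative expectation at every accepted pair with values in $I$. This is a triangle system. Given a rejected pair $(X_0,Y_0)$ with values in $I$, we must find $\psi\in\Psi_I$ with $\mathbb E\psi(X_0,Y_0)<0$.

If only pairs with $X\ge Y$ are accepted, take $\psi(x,y)=-(x-y)_-$. Otherwise some accepted pair has $\mathbb P(X\le Y-2d)>0$ for some $d>0$. Put
$$
(X_*,Y_*)=(\lceil X/d\rceil,\lfloor Y/d\rfloor).
$$
This integer pair is bounded in absolute value by some $B$, and has an atom $(a,b)$ with $a<b$ and mass $p>0$. For every $h\in(0,d]$ we have $hX_*\succeq hY_*$.

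We first separate on a grid, using the duality between multicommodity flows and metrics (Iri, 1971; Onaga and Kakusho, 1971). We then pass to a limit.

**Step 1: a rejected law on a grid.** Choose an integer $M$ with $I\subseteq[-M+3,M-3]$. By closedness, there are $\eta\in(0,1)$ and $\delta\in\{1,\frac12,\frac13,\dots\}$ such that

$$
(1-\eta)\,\mathrm{Law}(X_0+W,Y_0+W)+\eta\,\mathrm{Law}(M,-M)
$$

is rejected, where $W$ is independent and uniform on $[0,\delta]$.

Let $h=\delta/m$ and $F=h\mathbb Z\cap[-M,M]$. Obtain a law $\mu_h$ on $F^2$ by rounding $X_0$ up, rounding $Y_0$ down, and making $W$ uniform on $\{0,h,\dots,(m-1)h\}$. By closedness, $\mu_h$ is rejected for all large $m$. We also take $m$ large enough that $h\le d$ and $2Bh\le1$.

View a pair $(x,y)$ with $x\ne y$ as an edge from $y$ to $x$. The *flow* of a law on $F^2$ is its restriction to edges. Let $K$ be the convex cone of nonnegative multiples of flows of accepted laws. Let $E$ be the set of edges charged by some element of $K$. Then $K$ contains a flow that is positive on all of $E$.

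The set $E$ contains every upward edge. For each grid point $y\in[-M+1,M-1]$, a translate of $(hX_*,hY_*)$ puts the edge from $y$ to $y-(b-a)h$ in $E$. So any two grid points of $[-M+1,M-1]$ are joined, in both directions, by paths in $E$.

Say that $k\in\mathbb R^E_+$ *routes* $\mu_h$ if it is a nonnegative combination of paths and cycles in which, for all $x\ne y$, the paths from $y$ to $x$ have total weight $\mu_h(x,y)$. The set $\mathcal R$ of such $k$ is nonempty and convex.

**Step 2: $K$ and $\mathcal R$ are disjoint.** Suppose that $k=t\cdot\mathrm{flow}(\nu)$ routes $\mu_h$, where $\nu$ is accepted. Let $\ell$ bound the lengths of its paths. Fix $\theta\in(0,1)$ and a large $n$. We move a unit of probability mass over $F$ in $n+\ell$ rounds.

- A part of mass $1-\theta$ has destinations and origins distributed as $\mu_h$, and uses the paths of the routing. Divide it into $n$ identical batches. Batch $i$ starts in round $i$ and crosses one edge per round.
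- The remaining mass $\theta$ is a reserve, initially uniform on $F$.

In each round, the flow of the batches is at most $(1-\theta)k/n$ on every edge. Let the reserve supply the difference. Outside the first and last $\ell$ rounds, this difference is a combination of cycles, so it leaves the distribution of the reserve unchanged. The other $2\ell$ rounds move $O(1/n)$ reserve mass in total. Hence, for large $n$, the scheme is feasible, and in every round at least $\theta/(2|F|)$ of the reserve stays put at each point.

The joint law of the positions after and before a round thus has flow $((1-\theta)t/n)\,\mathrm{flow}(\nu)$. For large $n$ it also dominates $((1-\theta)t/n)\,\nu$ on the diagonal. It is therefore a mixture of $\nu$ and a tie, and is accepted.

By transitivity, the joint law of the final and initial positions is accepted. This law equals $(1-\theta)\mu_h+\theta\mu'$ for some law $\mu'$ on $F^2$. Letting $\theta\to0$ contradicts the rejection of $\mu_h$.

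**Step 3: separation.** Separate the disjoint convex sets $K$ and $\mathcal R$ in $\mathbb R^E$. Since $K$ is a cone, we obtain a nonzero vector $c$ of edge weights with $c\cdot k\ge0$ on $K$ and $c\cdot k\le0$ on $\mathcal R$. Upward edges have nonnegative weight, because their point masses are accepted. Cycles have nonpositive weight, because adding cycles preserves $\mathcal R$.

Let $\varphi(x,y)$ be the largest weight of a path from $y$ to $x$, when there is one, with $\varphi(x,x)=0$. Wherever it is defined, $\varphi$ has the following properties.

- It satisfies $\varphi(x,z)\ge\varphi(x,y)+\varphi(y,z)$.
- It is nonnegative on upward pairs, and hence nonpositive on downward pairs.
- It is at most $\varphi(M,-M)$, since any path can be extended by upward edges at both ends.

Since $\varphi\ge c$ on $E$, its expectation under every accepted law on $F^2$ is nonnegative. Routing along optimal paths shows that $\int\varphi\,d\mu_h\le0$.

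If $\varphi(M,-M)=0$, then $c\le0$ on $E$, and testing against a positive flow in $K$ gives $c=0$. So we may normalize $\varphi(M,-M)=1$.

**Step 4: a uniform Lipschitz bound.** For grid points $x,y\in[-M+2,M-2]$, put

$$
\psi_h(x,y)=\frac1m\sum_{i=0}^{m-1}\varphi(x+ih,\,y+ih).
$$

For $j\ge1$, whenever all the points lie in $F$,

$$
\sum_{i=0}^{m-1}\varphi\big(z+(i+j)h,\;z+ih\big)\le j. \tag{7}
$$

Indeed, the terms with $i$ in one residue class modulo $j$ form a chain, whose sum is at most $\varphi(M,-M)=1$.

Translate $(hX_*,hY_*)$ by $y+(i-b)h$, for $0\le i<m$. The expectation of $\varphi$ under each translate is nonnegative. Sum these $m$ inequalities. By (7), the upward atoms contribute at most $2B$. The downward atoms contribute nonpositively. Keeping only the downward atom $(a,b)$ gives

$$
p\sum_{i=0}^{m-1}\varphi\big(y+(i+a-b)h,\;y+ih\big)\ge-2B .
$$

The function $\varphi$ is nondecreasing in its first argument. Hence $\psi_h(y-h,y)\ge-Ch$, where $C=2B/(p\delta)$ does not depend on $h$. The triangle inequality now gives $\psi_h(x,y)\ge-C|x-y|$, and then

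$$
\psi_h(x,y)\ge\psi_h(x',y')-C|x-x'|-C|y-y'| .
$$

**Step 5: the limit.** The functions $\psi_h$ vanish on the diagonal and are uniformly Lipschitz. After interpolation, a subsequence converges uniformly as $m\to\infty$. Its limit restricts to a triangle function $\psi$ on $I$.

For an accepted pair with values in $I$, the rounded pair and its translates are accepted. So $\mathbb E\psi\ge0$ at that pair, and $\psi\in\Psi_I$. Finally, $\int\varphi\,d\mu_h\le0$ gives $(1-\eta)\,\mathbb E\psi(X_0,Y_0)+\eta\le0$ in the limit. ∎

*Proof of Corollary 5.3.* Take $n$ independent copies of an accepted pair $(X,Y)$. In the average of the $Y_i$, replace $Y_i$ by $X_i$ one index at a time. Each replacement is accepted, by shrinking and an independent shift. Transitivity, the law of large numbers and closedness give $\mathbb EX\succeq\mathbb EY$.

If $\mathbb EX<\mathbb EY$, then shrinking, translation and transitivity make every constant pair accepted. Mixtures and closedness then make every pair accepted, a contradiction.

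If all pairs are comparable, it follows that $\mathbb EX>\mathbb EY$ implies $X\succeq Y$. Closedness covers equality. ∎

### A.3 Lemma 5.4

*Proof.* We write a lower bound for $T$ as a sum of many small, strongly dependent copies of $G$. We then place the corresponding pairs end to end. Averaging of dependent copies is familiar from risk aggregation (Mao and Wang, 2015). Let $B$ bound $|X|$ and $|Y|$.

**Step 1: creating slack.** Choose $\tau\in(0,\operatorname{ess\,sup}T)$, $\eta\in(0,\mathbb P(T\ge\tau))$ and $\varepsilon\in(0,\tau)$. Define $T^\circ$ and $\Theta$ by

$$
\mathrm{Law}(T)=(1-\eta)\,\mathrm{Law}(T^\circ)+\eta\,\mathrm{Law}(T\mid T\ge\tau),\qquad \Theta=\min(T^\circ,\tau)-\varepsilon .
$$

Taking $\tau$ close to $\operatorname{ess\,sup}T$, and then $\eta$ and $\varepsilon$ small, brings $\mathbb E\Theta_\pm$ arbitrarily close to $\mathbb ET_\pm$. So if $\mathbb EG\ge0$, we may assume

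$$
\mathbb E\Theta_+\,\mathbb EG_-\ge(\mathbb E\Theta_-+\theta)\,\mathbb EG_+\quad\text{for some }\theta>0. \tag{8}
$$

In that case the hypothesis also gives $\mathbb EG_+\ge\mathbb EG_->0$, and so $\mathbb E\Theta_+>0$.

**Step 2: a thinned copy of $G$.** We construct $p\in(0,1]$, $c>0$ and an RV $H$ such that

$$
\mathrm{Law}(H)=p\,\mathrm{Law}(G)+(1-p)\,\mathrm{Law}(0),\qquad \mathbb E[H\mid T^\circ]\le c\,\Theta. \tag{9}
$$

If $\mathbb EG<0$, take $p=1$, $H$ independent of $T^\circ$, and $c$ small.

Otherwise, let $\mu_+$ and $\mu_-$ be the restrictions of $\mathrm{Law}(G)$ to the open positive and negative half-lines. Put

$$
u=\frac{\Theta_+}{\mathbb E\Theta_+},\qquad v=\frac{\Theta_-+\theta}{\mathbb E\Theta_-+\theta},
$$

and choose $p>0$ with $p(u+v)\le1$. Given $T^\circ$, let $H$ have law $p(u\mu_++v\mu_-)$, with the remaining mass at zero. Its marginal is correct because $\mathbb Eu=\mathbb Ev=1$. With $c=p\,\mathbb EG_+/\mathbb E\Theta_+$, (8) gives

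$$
\mathbb E[H\mid T^\circ]=p\,(u\,\mathbb EG_+-v\,\mathbb EG_-)\le c\,(\Theta_+-\Theta_--\theta)\le c\,\Theta .
$$

**Step 3: averaging dependent copies.** Let $q(T^\circ,\cdot)$ be the conditional quantile function of $H$, and let $U$ be independent and uniform on $[0,1)$. Put

$$
H_j=q\big(T^\circ,\,(U+j/n)\bmod1\big).
$$

Each $H_j$ has the law of $H$. The quantile function is monotone with values in $[-2B,2B]$. Hence any $n$ consecutive terms sum to at most $n\,\mathbb E[H\mid T^\circ]+4B$.

Put $\kappa=\gamma^m$ with $m\ge2$, $N=\lfloor1/(c\kappa)\rfloor$, and $D_k=\kappa\sum_{j=1}^kH_j$. By (9), for $k\le N$,

$$
D_k\le c\kappa k\,\Theta+\frac{4B}{cn}+4Bn\kappa .
$$

Choose $n$, and then $m$, so that $N\ge1$ and $4B/(cn)+4Bn\kappa+c\kappa\|\Theta\|_\infty\le\varepsilon$. Since $c\kappa N\in(1-c\kappa,1]$, we get

$$
D_N\le\Theta+\varepsilon\le T^\circ,\qquad D_k\le\Theta_++\varepsilon\le\tau\quad(0\le k\le N). \tag{10}
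$$

By conditional sampling, attach to each $H_j$ a pair $(X_j,Y_j)$ with $X_j-Y_j=H_j$ and law $p\,\mathrm{Law}(X,Y)+(1-p)\,\mathrm{Law}(0,0)$. Let $\mathcal G$ be the $\sigma$-field generated by $T^\circ$ and all these pairs.

**Step 4: placing the pairs end to end.** Let $L=2BN/\eta$, and let $W_0$ be uniform on $[-L,L]$ and independent of $\mathcal G$. For $1\le j\le N$, put

$$
W_j=W_0+D_{j-1}-\kappa Y_j,\qquad E_j=\{|W_j|\le L-2Bj\}.
$$

We have $W_1-W_0=-\kappa Y_1$, and $W_j-W_{j-1}=\kappa(X_{j-1}-Y_j)$ for $j\ge2$. These increments are at most $2B$ in absolute value, so the events $E_j$ decrease.

Given $\mathcal G$, the RV $W_j$ is uniform on an interval of length $2L$ that contains $[-L+2Bj,\,L-2Bj]$. Therefore $(\mathbf 1_{E_j},W_j\mathbf 1_{E_j})$ is independent of $\mathcal G$, and $\mathbb P(E_N)=1-\eta$.

Set $\xi_0=W_0$. Set $\xi_j=W_0+D_j$ on $E_j$, and $\xi_j=\xi_{j-1}$ elsewhere. On $E_j$,

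$$
(\xi_j,\xi_{j-1})=(W_j+\kappa X_j,\;W_j+\kappa Y_j).
$$

So the law of $(\xi_j/\gamma,\xi_{j-1}/\gamma)$ is a mixture of a tie and an independent shift of $(\gamma^{m-1}X,\gamma^{m-1}Y)$.

Repeated use of (B) gives $\gamma^{m-2}X\succeq\gamma^{m-2}Y$. One more use of (B), on this pair and the pair $(0,0)$, shows that the mixture is accepted. By (T) and induction, $\xi_N\succeq\xi_0$.

**Step 5: using the slack.** Let $\tilde T=T^\circ$ on $E_N$. Off $E_N$, let $\tilde T$ be an independent draw from $\mathrm{Law}(T\mid T\ge\tau)$. Since $E_N$ is independent of $T^\circ$, the RV $\tilde T$ has the law of $T$.

The difference $\xi_N-\xi_0$ equals $D_N$ on $E_N$, and equals some $D_k$ elsewhere. By (10), $\xi_0+\tilde T\ge\xi_N$. A last use of (T) gives $\xi_0+\tilde T\succeq\xi_0$. ∎

### A.4 Theorem 5.5, Corollary 5.6 and Theorem 5.7

*Proof of Theorem 5.5.* Let $\rho$ be the infimum of $\mathbb EG/\mathbb E|G|$ over the laws in $\mathrm{Gap}(\mathcal C)$ with $\mathbb E|G|>0$. The right inclusion in (4) is immediate. By Lemma 4.4, Lemma 5.4 applies.

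Suppose some accepted gap has negative mean. Then every $T$ with $\mathbb P(T>0)>0$ lies in $\mathrm{Gap}(\mathcal C)$. These are exactly the laws with $\mathbb ET>-\mathbb E|T|$, so $\rho=-1$ and (4) holds.

Otherwise $\rho\in[0,1]$. If $\mathbb ET>\rho\,\mathbb E|T|$, then $\mathbb P(T>0)>0$, and some accepted gap satisfies $\mathbb EG/\mathbb E|G|<\mathbb ET/\mathbb E|T|$. This inequality is equivalent to $\mathbb ET_+\,\mathbb EG_->\mathbb ET_-\,\mathbb EG_+$. Lemma 5.4 gives the left inclusion.

Now let $\mathcal C$ be a gap criterion with $\rho=-1$, and let $T$ be bounded. Let $\zeta$ be independent and uniform on $\pm(\|T\|_\infty+1)$. The gaps $T+\zeta$ and $-\zeta/\gamma$ are accepted by (4), so $T$ is accepted by (T).

The converse is Theorem 5.2 applied to Example 2. ∎

*Proof of Corollary 5.6.* Let $T_\delta$ equal $1/\delta$ with probability $\delta$, and $-\delta$ otherwise. As $\delta\to0$, both $\mathbb ET_\delta/\mathbb E|T_\delta|$ and $\mathbb P(T_\delta<0)$ tend to 1. A criterion that accepts a possible loss has $\rho<1$, so (4) proves (a).

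For small $\delta$, each test in (b) accepts the gap that equals $-\delta$ with probability $\delta$ and $1$ otherwise. Each also rejects $T_\delta$ for all small $\delta$. This contradicts (4). ∎

*Proof of Theorem 5.7.* Every update is approved by $\mathcal K_\rho$. So $\Delta=Z^{\pi_k}(s)-Z^{\pi_j}(s)$ satisfies $\mathbb E\Delta\ge\rho(\mathbb E\Delta+2\,\mathbb E\Delta_-)$, which is (5).

By Lemma 4.3, an update lowers no value and raises the value of each switched state by more than $\epsilon$. Values lie in $[0,1/(1-\gamma)]$, which bounds the number of updates.

At termination, $\mathbb EG^\pi(s,a)\le\epsilon+\rho\,\mathbb E|G^\pi(s,a)|$ for all $s,a$. Summing the expected increments in Lemma 4.3 gives the last claim. ∎

### A.5 Theorem 6.1

*Proof.* Approximating the independence number $\alpha$ of a graph within any constant factor is NP-hard (see Zuckerman, 2007). We reduce from this problem.

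**Construction.** Let the graph have $n$ vertices. List its edges as two-element sets, followed by all $n$ singletons, and insert an empty set after every entry. Call the resulting list $e_1,\dots,e_m$. Put $L=2nm$, and take $x,y,h$ from (6).

There is a state $(t,v,\ell)$ for each layer $t\in\{1,\dots,m+1\}$, vertex $v$ and label $\ell\in\{1,\dots,L\}$. There are also two final states, marked $+1$ and $-1$.

- The baseline's first action pays $y$ and leads to a state of its own. From there it moves to $(1,v_*,1)$, for a uniformly random vertex $v_*$.
- The agent's first action pays $x$ and leads to a different state. From there it may choose any state in layer 1.
- At $(t,v,\ell)$ with $t\le m$, the baseline's action leads to $(t+1,v,\ell')$. The label $\ell'$ is uniform if $v\in e_t$, and equals $\ell$ otherwise. The other actions jump to any chosen state in the next layer.
- From layer $m+1$, the baseline's action leads to the final state marked $(-1)^\ell$. The other actions allow either final state.
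- At a final state, all actions pay the same reward $\zeta h\gamma^{-(m+3)}$, where $\zeta$ is a fair bit, and terminate.

All other rewards are zero. The JMDP has polynomial size.

The returns are $x+h\zeta$ and $y+h\zeta'$. The two bits are equal if the final states agree, and independent otherwise. So agreement changes the expected objective by $\chi/4$.

For each vertex $v$, let $f_v$ be the mark reached by playing the baseline's action from $(1,v,1)$. Let $g$ be the agent's mark. The vertex $v_*$ is independent of $g$ and of all the $f_v$, and the agent may reverse its final choice. Hence

$$
\mathrm{OPT}_\psi=C_\psi+\frac{|\chi|}{8n}\,\Lambda,\qquad \Lambda:=\sup_\pi\mathbb E\Big[g\sum_vf_v\Big],
$$

for a fixed rational $C_\psi$. We claim that

$$
\sqrt{\alpha/3}\le\Lambda\le\sqrt\alpha+1. \tag{11}
$$

Given (11), accuracy $\epsilon=|\chi|/(32n)$ determines $\Lambda$ within $1/4$, and hence $\alpha$ within a constant factor.

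**Lower bound.** Fix a maximum independent set $I$. Each $e_t$ contains at most one vertex of $I$. When it contains one, the agent visits that vertex's current label, plays the baseline's action, and sees the new label. It uses the empty entries to jump into position. This requires only the outcomes of its own actions.

The agent thereby learns $f_v$ for all $v\in I$, and chooses $g$ as the sign of $Q=\sum_{v\in I}f_v$. The other $f_v$ are independent of $g$. Since $\mathbb EQ^2=\alpha$ and $\mathbb EQ^4\le3\alpha^2$, Hölder's inequality gives $\Lambda\ge\mathbb E|Q|\ge\sqrt{\alpha/3}$.

**Upper bound.** Fix any policy and any vertex $v$. Let $b$ be the conditional law, given the agent's history, of the current label on the baseline path from $(1,v,1)$. A newly observed table is independent of all earlier tables. So $b$ changes only when $v\in e_t$.

In that case, if the agent is at $(t,v,\ell)$ and the table there shows $\ell'$, the new law is

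$$
b(\ell)\,\delta_{\ell'}+(1-b(\ell))\,\mathrm{Unif}.
$$

If the agent is at another vertex, the new law is uniform. Thus $b$ is always a point mass of some weight $w$ plus a uniform part.

Call $v$ *tracked* if the agent visits this point mass at every $t$ with $v\in e_t$. Then $w$ stays equal to 1 and the agent learns $f_v$. At the first failure, $w$ drops to 0. Afterwards it grows by at most $1/L$ per layer, because $b(\ell)\le w+1/L$. Since $L$ is even, an untracked vertex has $|\mathbb E[f_v\mid\text{history}]|\le m/L$.

The tracked vertices form a random independent set $I$, because the agent cannot visit both ends of an edge in one layer. Whether $v\in I$ is determined on arrival at the layer of the singleton $\{v\}$, and $f_v$ is then a fresh fair sign. So $Q=\sum_{v\in I}f_v$ is a sum of martingale differences, with $\mathbb EQ^2=\mathbb E|I|\le\alpha$. Therefore

$$
\mathbb E\Big[g\sum_vf_v\Big]\le\mathbb E|Q|+\frac{nm}{L}\le\sqrt\alpha+1 ,
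$$

which proves (11). ∎
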